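# Phases and Estimability of Stable Shared Partner Exponential Families with Fixed Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Curved exponential families with geometrically weighted degree and shared partner terms are the standard remedy for the instability of Markov random graphs. We study these families for undirected graphs without covariates, when the parameters do not depend on the number of nodes and the decay parameters exceed the stability threshold $-\log 2$. We show that the normalized cumulant generating function converges to the largest of three numbers, two of them explicit and one a supremum over finite graphs. Almost every parameter vector therefore lies in one of three phases. In the first, the distribution is exponentially close in total variation to a Bernoulli model, and no individual parameter can be estimated consistently. In the second, the edge density tends to zero. In the third, the graph is dense and almost bipartite. The third phase contains, for every $s\ge2$, an open set of parameters on which one side of the graph splits into cliques of exactly $s$ nodes. These sets have negative edgewise and positive dyadwise shared partner coefficients, and dyadwise decay near zero. On them, if $s\ge9$ and the two shared partner decays differ, the maximum likelihood estimator over a compact set is consistent and asymptotically normal for all five edge and shared partner parameters, given a single graph.

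*Key words:* social networks, curved exponential families, stability, phase transitions, maximum likelihood, maximal independent sets.

## 1 Introduction

We consider exponential family random graph models (ERGMs) whose sufficient statistics count nodes by degree and pairs of nodes by number of shared partners. The main examples have geometrically weighted degree (GWD), edgewise shared partner (GWESP), and dyadwise shared partner (GWDSP) terms (Snijders et al. 2006, Hunter and Handcock 2006, Hunter 2007). In applications they have largely replaced the Markov graphs of Frank and Strauss (1986).

Schweinberger (2011) gave a reason for the replacement. He called a distribution stable if the range of its log probabilities is at most proportional to the number $N$ of pairs of nodes, and proved that unstable distributions are near-degenerate. Markov graphs tend to be unstable, whereas geometrically weighted terms are stable when their decay parameters are at least $-\log2$. He cautioned that stability does not guarantee good behavior, and left open when maximum likelihood estimators are consistent and asymptotically normal. Two questions thus remain. Which graphs do the stable models generate? Can their parameters be learned from one large graph?

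Later work has answered such questions for other models. Dense ERGMs based on rescaled subgraph counts resemble Bernoulli models or mixtures of block models (Bhamidi et al. 2011, Chatterjee and Diaconis 2013, Eldan and Gross 2018). Shared partner terms lie outside that theory. They are not continuous functions of graph limits, since the edges of one node can change them by a multiple of $N$. Mukherjee (2020) and Chakraborty et al. (2024) treated sparse models with size-dependent parameters, based on degrees and on the number of nodes in triangles, respectively. Schweinberger and Stewart (2020) proved consistency for GWESP models when the nodes are divided into known neighborhoods that confine the dependence; see Schweinberger et al. (2020) for a review. We know of no published description of the phases of the original models, in which no such structure is imposed.

We give such a description for fixed parameters with decays above $-\log 2$, and more generally for all degree and shared partner weights that converge geometrically. Apart from ties, there is a Bernoulli phase, a sparse phase, and a bipartite phase. If the GWESP coefficient and decay are non-negative, as is customary in models of transitivity, only the first two occur and the boundary between them is explicit. The bipartite phase contains infinitely many regions in which the graph organizes itself into small cliques. The cliques divide half of all pairs of nodes into independent blocks of dependent edges. Local dependence, which Schweinberger and Handcock (2015) built into their models, here arises without being imposed. For cliques of at least nine nodes and distinct decays, it makes the edge and shared partner parameters, including both decays, estimable at rate $\sqrt N$.

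The closest precedent is combinatorial. Erdős et al. (1976) showed that almost all triangle-free graphs are bipartite. Balogh and Petříčková (2014) counted maximal triangle-free graphs by fixing a sparse set of edges and counting maximal independent sets in an auxiliary graph. Balogh et al. (2015) showed that almost all of these graphs have a perfect matching on one side and no edges on the other. We adapt the auxiliary graph idea to arbitrary weights, and count graphs through regular partitions in the manner of Erdős et al. (1986).

Section 2 describes the phases. Sections 3 and 4 treat Markov chain Monte Carlo (MCMC) simulation and statistical inference, and Section 5 locates the phases of the geometrically weighted models. Proofs are in the appendix.

## 2 Saturation, phases, and cliques

Let $\boldsymbol y$ be an undirected graph on $n$ nodes and let $N=n(n-1)/2$. Write $d_i$ for the degree of $i$ and $S_{ij}=\sum_h y_{ih}y_{jh}$ for the number of shared partners of $i$ and $j$. We consider the distributions

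$$P(\boldsymbol y)=\exp[q(\boldsymbol y)-\psi_N],\qquad q(\boldsymbol y)=\sum_{i<j}w(y_{ij},S_{ij})+\sum_i u(d_i),\tag{1}$$

where $\psi_N$ is the cumulant generating function and the real weights $w$ and $u$ do not depend on $n$.

**Definition: saturating models.** Model (1) is saturating if there are finite limits $w(y,\infty)$ and $u(\infty)$ and constants $C>0$ and $0<r_0<1$ such that

$$|w(y,k)-w(y,\infty)|+|u(k)-u(\infty)|\le Cr_0^k\quad\text{for all }y\in\{0,1\},\ k\ge0.\ \square\tag{2}$$

Saturating models have bounded weights and are therefore stable.

### 2.1 Examples

Let $\gamma_t(k)=e^t[1-(1-e^{-t})^k]$, with $\gamma_t(0)=0$. The *standard model*, with edge, GWESP, GWDSP, and GWD terms, is

$$w(y,k)=\theta_1y+\theta_2\,y\,\gamma_{\theta_3}(k)+\theta_4\,\gamma_{\theta_5}(k),\qquad u(k)=\theta_6\,\gamma_{\theta_7}(k).\tag{3}$$

It is saturating on $\Theta=\{\boldsymbol\theta\in\mathbb R^7:\theta_3,\theta_5,\theta_7>-\log2\}$. The models in Results 4–6 of Schweinberger (2011) are the cases with one geometrically weighted term.

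### 2.2 Saturation and the cumulant generating function

A *marked graph* $\Gamma$ is a finite simple graph with vertex set $V$ and integer marks $k_v\ge0$. A vertex is unmarked if $k_v=0$. Define

$$Z(\Gamma)=\sum_{\sigma\in\{0,1\}^V}\exp\Big[\sum_{v\in V}w\Big(\sigma_v,\ k_v+\sum_{v'\sim v}\sigma_{v'}\Big)\Big],\qquad\beta=\sup_{\Gamma\ne\emptyset}\frac{\log Z(\Gamma)}{|V|}.\tag{4}$$

Thus $Z(\Gamma)$ normalizes a Markov random field on $\Gamma$. Put $b=w(0,\infty)$ and

$$F_1=\log\big[e^{b}+e^{w(1,\infty)}\big],\qquad F_2=\sup_k w(0,k),\qquad F_3=\frac{b+\beta}2.$$

Graphs with one vertex, and a term-by-term bound in (4), give

$$F_2<\beta\le\log\big[e^{F_2}+e^{\sup_kw(1,k)}\big].\tag{5}$$

**Theorem 1.** For every saturating model, $\psi_N/N\to\max(F_1,F_2,F_3)$ as $n\to\infty$. □

Each number corresponds to a way of building a graph. In a dense Bernoulli graph all pairs have many shared partners, which gives $F_1$. In a graph that is empty apart from $k$ hubs, almost all pairs have $k$ shared partners, which gives $F_2$. In an almost bipartite graph, the pairs within a side have many shared partners. The shared partners of the other pairs are created by a sparse graph inside the sides, which the model can choose at negligible cost. This gives $F_3$.

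### 2.3 Saturation and phases

**Definition: phases.** A saturating model is in the Bernoulli, sparse, or bipartite phase if $F_1$, $F_2$, or $F_3$, respectively, is strictly larger than the other two. □

Let $\mathbb B_p$ be the Bernoulli model with edge probability $p$, where $\operatorname{logit}p=w(1,\infty)-b$. The bounds below hold for all large $n$, with a constant $c>0$ that may depend on the model and on $\epsilon$.

**Theorem 2.** Consider a saturating model.

(a) In the Bernoulli phase, $\|P-\mathbb B_p\|_{TV}\le e^{-cn}$.

(b) In the sparse phase, for any $\epsilon>0$, the probability of more than $\epsilon N$ edges is at most $e^{-cN}$.

(c) In the bipartite phase, there is $d>0$ such that, for any $\epsilon>0$, the following holds with probability at least $1-e^{-cN}$. The nodes split into sides $A_0$ and $B_0$ with $\big||A_0|-n/2\big|\le\epsilon n$. At most $\epsilon^2n^2$ edges lie within the sides. Any $U\subset A_0$ and $U'\subset B_0$ with at least $\epsilon n$ nodes each are joined by at least $d|U||U'|$ edges. □

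In the Bernoulli phase, the proportion of 2-stars that are closed into triangles tends to the edge density. In the bipartite phase it tends to zero. Neither dense phase, therefore, is more transitive than a Bernoulli graph of the same density.

### 2.4 Saturation and cliques

The bipartite phase can be described exactly when the supremum in (4) is attained, in a robust sense, by the unmarked clique $K_s$. Let $\operatorname{def}_s(\Gamma)$ be the least number of vertices whose deletion leaves a disjoint union of unmarked $s$-cliques, possibly empty.

**Definition: rigid weights.** The weights $w$ are $s$-rigid if there is $c_*>0$ such that

$$Z(\Gamma)\le Z(K_s)^{|V|/s}\exp[-c_*\operatorname{def}_s(\Gamma)]\quad\text{for all marked graphs }\Gamma.\ \square\tag{6}$$

Rigidity implies $\beta=s^{-1}\log Z(K_s)$.

A *skeleton* $\Sigma$ is a split of the nodes into sides $A$ and $B$, together with a graph $H$ that consists of disjoint $s$-cliques covering $A$. If $s=1$, the sides are unordered. With $e(H)$ the number of edges of $H$, the weight of the skeleton is

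$$\omega(\Sigma)=\exp\Big\{\beta|A||B|+b\Big[\tbinom{|A|}2+\tbinom{|B|}2\Big]+[w(1,\infty)-b]\,e(H)\Big\}.\tag{7}$$

A *block* is the set of $s$ pairs between one clique and one node of $B$. The *clique model* $Q_s$ draws a skeleton with probability proportional to $\omega$ and takes $H$ as the set of edges within the sides. It then fills the blocks independently. A configuration of a block with $j$ edges has probability proportional to $e^{\phi(j)}$, where

$$\phi(j)=j\,w(1,j-1)+(s-j)\,w(0,j),\qquad j=0,\dots,s,$$

and the first term is zero if $j=0$.

**Theorem 3.** If a saturating model is in the bipartite phase and its weights are $s$-rigid for some $s\ge1$, then $\|P-Q_s\|_{TV}\le e^{-cn}$. □

Every clique size $s\ge 2$ occurs on an open set of weights.

**Theorem 4.** For every $s\ge2$ there is $\epsilon_s\in(0,1/s)$ with the following property. A saturating model satisfying

$$\Big|e^{w(1,0)-b}-\frac es\Big|<\epsilon_s,\quad e^{w(0,0)-b}<\epsilon_s,\quad\sup_{k\ge1}e^{w(1,k)-b}<\epsilon_s,\quad\sup_{k\ge1}|w(0,k)-b|<\epsilon_s\tag{8}$$

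is in the bipartite phase, and its weights are $s$-rigid with $c_*=\epsilon_s$. □

Under (8), the random field on an unmarked graph favors maximal independent sets. Theorem 4 is a weighted version, with soft constraints, of the bound of Moon and Moser (1965) on the number of such sets. Its proof branches at a vertex of minimum degree, as in Wood (2011). Kahn and Park (2020) proved stability results for the unweighted bound.

## 3 Impact of saturation on MCMC simulation

A graph in which all pairs have many shared partners does not feel the weights at small $k$. A Markov chain can therefore stay in the wrong phase.

**Corollary 1.** For every saturating model there is $c>0$ such that, for large $n$, the random-scan single-edge Gibbs sampler started from $\mathbb B_p$ has distribution within $e^{-cn}$ of $\mathbb B_p$ in total variation at each of its first $e^{cn}$ steps. In the sparse and bipartite phases, its mixing time is therefore at least $e^{cn}$. □

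## 4 Impact of saturation on statistical inference

We turn to the standard model (3), for which $\operatorname{logit}p=\theta_1+\theta_2e^{\theta_3}$.

**Corollary 2.** If $\boldsymbol\theta,\boldsymbol\theta'\in\Theta$ are in the Bernoulli phase and have the same value of $\theta_1+\theta_2e^{\theta_3}$, then $\|P_{\boldsymbol\theta}-P_{\boldsymbol\theta'}\|_{TV}\le2e^{-cn}$. Hence none of the seven parameters has an estimator that is consistent throughout a non-empty open subset of this phase. □

The clique regions behave in the opposite way. Let $\Theta_s$ be the set of $\boldsymbol\theta\in\Theta$ satisfying (8). It is open and non-empty by Result 4 below. Write $\boldsymbol\vartheta=(\theta_1,\dots,\theta_5)$, let $J$ have distribution $\pi_{\boldsymbol\vartheta}(j)\propto\binom sje^{\phi(j)}$, and put

$$I(\boldsymbol\vartheta)=\frac1{2s}\operatorname{Cov}\big[\nabla_{\boldsymbol\vartheta}\phi(J)\big].$$

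**Theorem 5.** Let $s\ge9$ and $\boldsymbol\theta\in\Theta_s$, with $\theta_3\ne\theta_5$. Let $\mathcal K\subset\Theta$ be any compact set with $\boldsymbol\theta$ in its interior, and let $\hat{\boldsymbol\theta}$ maximize over $\mathcal K$ the likelihood of one graph drawn from $P_{\boldsymbol\theta}$. Then $I(\boldsymbol\vartheta)$ is positive definite, and the first five coordinates of $\hat{\boldsymbol\theta}$ satisfy

$$\sqrt N\,(\hat{\boldsymbol\vartheta}-\boldsymbol\vartheta)\ \longrightarrow\ \mathcal N\big(0,I(\boldsymbol\vartheta)^{-1}\big)\quad\text{in distribution.}\ \square$$

The set $\mathcal K$ may meet all three phases. The estimator is told neither the clique size nor the cliques. The GWD parameters remain inestimable, because $Q_s$ does not depend on them.

## 5 Applications to relational data

We locate the phases of the standard model. Throughout, $\boldsymbol\theta\in\Theta$, $\ell(x)=\log(1+e^x)$, and $x^+=\max(x,0)$.

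**Result 1.** Lebesgue-almost every $\boldsymbol\theta\in\Theta$ is in one of the three phases. □

**Result 2.** Suppose that $\theta_2\ge0$ and $\theta_3\ge0$, or that $\theta_2=0$. The model is in the Bernoulli phase if

$$\ell(\theta_1+\theta_2e^{\theta_3})+\theta_4e^{\theta_5}>\theta_4^+,$$

and in the sparse phase if the inequality is strictly reversed. It is never in the bipartite phase. □

In particular, the customary model with edge, GWD, and GWESP terms and $\theta_2,\theta_3\ge0$ is always asymptotically Bernoulli. Result 2 also covers the GWDSP model simulated by Schweinberger (2011), which has $\theta_1=-1$ and $\theta_4=1$. That model is stable for all $\theta_5>-\log2$, but its density tends to zero when

$$-\log2<\theta_5<\log[1-\ell(-1)]\approx-0.376.$$

**Result 3.** Suppose that $\theta_4=0$. The model is in the Bernoulli phase if

$$2\,\ell(\theta_1+\theta_2e^{\theta_3})>\ell(\theta_1+\theta_2^+),$$

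and in the bipartite phase if the inequality is strictly reversed. In the latter case, if $\theta_2<0$, the weights are 1-rigid, so the graph is exactly bipartite with probability tending to one. □

**Result 4.** For every $s\ge2$, the set $\Theta_s$ is open and contains points with any prescribed admissible values of $\theta_3,\theta_6,\theta_7$. Its points satisfy $\theta_2<0<\theta_4$. □

The clique regions thus arise when edges avoid shared partners and non-edges seek them.

## 6 Discussion

Stability is compatible with three quite different kinds of behavior. For the parameter signs used to model transitivity, a dense shared partner model off the phase boundary loses its dependence altogether. For some parameters of the opposite signs, the same model retains dependence among a positive fraction of all pairs and admits classical likelihood theory.

The results have limits. They concern parameters that do not change with $n$, and the regularity lemma gives no useful bound on how large $n$ must be. In the sparse phase we show only that the density vanishes; we make no claim there about transitivity or estimation. We do not treat decays equal to $-\log2$, or the typical graph at ties between phases. Finally, we have evaluated $\beta$ in only part of the bipartite phase. It would be interesting to know which graphs other than cliques can be optimal in (4).

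## A Appendix: proofs

We may take $u(\infty)=0$. Subtracting a constant from $w$ leaves $P$ unchanged and subtracts that constant from $b,\beta,F_1,F_2,F_3$. The *mass* of a set of graphs is the sum of $e^{q(\boldsymbol y)}$ over the set. We write $\|w\|$ for the supremum norm and $h$ for the binary entropy function. The symbol $o_\epsilon(1)$ denotes a quantity that vanishes when first $n\to\infty$ and then $\epsilon\to0$. Throughout, $n$ is large.

**Proof of Theorem 1.**

*Lower bounds.* Under $\mathbb B_p$, all $S_{ij}$ exceed $p^2n/2$ with probability tending to one. Hence $\psi_N\ge F_1N-o(N)$. The graph in which $k$ nodes are joined to all nodes, and which has no other edges, has $q=w(0,k)N+O(n)$. Hence $\liminf\psi_N/N\ge F_2$.

Now fix a marked graph $\Gamma$. Let $A$ carry $\lfloor n/(2|V|)\rfloor$ disjoint copies of $\Gamma$, set aside $\max_vk_v$ hubs, and let the remaining nodes form an independent set $B$. Join every hub to all of $B$, and join each $i\in A$ to $k_i$ hubs. For $i\in A$ and $j\in B$,

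$$S_{ij}=k_i+\sum_{i'\in A:\,i'\sim i}y_{i'j}.$$

Summing the exponentiated weights of these pairs over the edges between $A$ and $B$ gives $Z(\Gamma)^{|A||B|/|V|}$. Under the corresponding distribution, the configurations indexed by a copy of $\Gamma$ and a node of $B$ are independent and have full support. So, with probability tending to one, all pairs within $A$ and within $B$ have at least $cn$ shared partners. All but $O(n)$ of these pairs are non-edges. Thus $\liminf\psi_N/N\ge[b+|V|^{-1}\log Z(\Gamma)]/2$, and the supremum over $\Gamma$ is $F_3$.

*Templates.* Two disjoint sets of nodes form an $\eta$-regular pair if the edge density between any subsets containing at least a fraction $\eta$ of each differs by at most $\eta$ from the density of the pair. The regularity lemma (Szemerédi 1978) states that for every $\eta>0$ there is $L$ with the following property. Every graph with $n\ge L$ nodes has a partition into $l$ classes, $1/\eta\le l\le L$, with sizes differing by at most one, in which all but $\eta l^2$ pairs of classes are $\eta$-regular.

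Fix such a partition for each graph. Call two distinct classes *adjacent* if they form an $\eta$-regular pair of density at least $\sqrt\eta$. An edge is *residual* if it does not join adjacent classes. There are $O(\sqrt\eta)N$ residual edges. Divide the $l^2$ ordered pairs of classes, including pairs of equal classes, into four types:

1. adjacent, with a class adjacent to both;
2. not adjacent, with no class adjacent to both;
3. adjacent, with no class adjacent to both;
4. not adjacent, with a class adjacent to both.

Let $x_1,\dots,x_4$ be their proportions. By (5), we can fix $d\in(0,1/4)$ and $\kappa>0$, depending only on $w$, such that

$$F_2+h(2d)+4d\|w\|\le\beta-\kappa.$$

Call a pair of type 3 *thin* if its density is at most $2d$, and let $x_0$ be the proportion of thin pairs among all $l^2$ pairs. Pairs of nodes inherit these labels from their classes.

The *template* of a graph consists of the partition, the adjacency relation, the thin pairs of classes, and the residual edges. There are $\exp[o_\eta(1)N]$ templates.

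*The mass of a template.* Suppose that a class $U$ is adjacent to two given classes, which may coincide. All but a fraction $\eta$ of the nodes $i$ of the first class have at least $(\sqrt\eta-\eta)|U|$ neighbors in $U$. For each such $i$, all but a fraction $\eta$ of the nodes $j$ of the second class are joined to at least a fraction $\sqrt\eta-\eta$ of those neighbors. So all but $O(\eta)N$ pairs of types 1 and 4 have a number of shared partners proportional to $n$. All edges of types 2 and 4 are residual. Therefore

$$q(\boldsymbol y)\le\sum_{\text{type }1}w(y_{ij},\infty)+\sum_{\text{type }3}w(y_{ij},S_{ij})+[x_2F_2+x_4b+o_\eta(1)]N.\tag{9}$$

The thin pairs contribute at most $F_2+4d\|w\|$ per pair on average. The logarithm of the number of their configurations is at most $h(2d)$ per pair.

Call the other pairs of nodes of type 3 *free*, and fix the values of all pairs that are not free. Three free pairs never form a triangle, by the definition of type 3. Define a marked graph whose vertices are the free pairs. Join $\{i,j\}$ and $\{h,j\}$ if the fixed value $y_{ih}$ is 1. Mark $\{i,j\}$ with the number of nodes $h$ for which $\{i,h\}$ and $\{j,h\}$ are both fixed edges.

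For a free pair, $S_{ij}$ equals its mark plus the sum of the values of its neighbors in this marked graph. By (4), summation over the free pairs gives a factor of at most $e^\beta$ per pair. We then sum over the thin pairs and the pairs of type 1. The mass of the template is at most

$$\exp\big\{[x_1F_1+x_2F_2+2x_3F_3+(x_4-x_3)b-\kappa x_0+o_\eta(1)]N\big\}.\tag{10}$$

*The inequality $x_4\ge x_3$.* Let $D(a)$ be the number of classes that form a pair of type 3 with the class $a$. If $(a,a')$ and $(a',a'')$ have type 3, then $(a,a'')$ has type 4. Indeed, $a'$ is adjacent to both, and adjacency of $a$ and $a''$ would contradict the type of $(a,a')$. So $a$ has at least $D(a')$ partners of type 4. Averaging over $a'$ and summing over $a$ gives

$$x_4l^2\ge\sum_{(a,a')\text{ of type }3}\frac{D(a')}{D(a)}\ge x_3l^2,$$

because $t+1/t\ge2$ for $t>0$.

The first four terms in (10) are thus a convex combination of $F_1,F_2,F_3$, and $b$, where $b<F_1$. Summing over templates and letting $\eta\to0$ completes the proof. □

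**Proof of Theorem 2.** Let $\xi>0$, and take $\eta$ small in terms of $\xi$. By (10) and Theorem 1, the following holds with probability at least $1-e^{-cN}$: we have $x_0\le\xi$, and the coefficient $x_1$, $x_2$, or $2x_3$ of the largest of $F_1,F_2,F_3$ is at least $1-\xi$.

*Part (b).* On this event there are at most $[\xi+o_\eta(1)]N$ edges.

*Part (c).* The pairs of classes of type 3 form a triangle-free graph with $e_3\ge(1-\xi)l^2/4$ edges. We use the maximum degree argument of Füredi (2015). Let $B'$ be the neighborhood of a vertex of maximum degree, let $A'$ be its complement, and let $e'$ be the number of edges within $A'$. Since $B'$ is independent, summing degrees over $A'$ gives

$$e_3+e'\le|A'||B'|\le l^2/4.$$

Hence $e'\le\xi l^2/4$ and $|A'|=[1/2+O(\sqrt\xi)]l$. Moreover, all but $O(\xi)l^2$ pairs in $A'\times B'$ are regular with density above $2d$.

Let $A_0$ and $B_0$ be the unions of the classes in $A'$ and $B'$. As $x_1\le\xi$, they contain at most $[O(\xi)+o_\eta(1)]n^2$ edges. By regularity, subsets $U\subset A_0$ and $U'\subset B_0$ are joined by at least $(2d-\eta)[|U||U'|-O(\xi+\eta)n^2]$ edges. Taking $\xi$ small in terms of $\epsilon$ proves (c).

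*Part (a).* Normalize $w$ so that $F_1=0$. Then $\sum_{i<j}w(y_{ij},\infty)=\log\mathbb B_p(\boldsymbol y)$ and $F_2<0$. If $x_1\ge1-\xi$, then $q(\boldsymbol y)\le\log\mathbb B_p(\boldsymbol y)+O(\xi)N$. Since $\xi$ is arbitrary, events whose probability is exponentially small in $N$ under $\mathbb B_p$ have the same property under $P$.

Fix a small $\epsilon<p/2$. By Hoeffding's inequality and a union bound, we may thus restrict attention to the following event: for all sets $U,U'$ of at least $\epsilon n$ nodes, at least $p|U||U'|/2$ ordered pairs in $U\times U'$ are edges.

Call a pair *poor* if $S_{ij}<p\epsilon n/2$. Let $X$ be the set of nodes of degree less than $\epsilon n$. On the event, $|X|<\epsilon n$. Taking $U'$ to be a neighborhood shows that each node outside $X$ lies in fewer than $\epsilon n$ poor pairs. Let $t$ be the largest number of disjoint poor pairs outside $X$. There are then at most $2t\epsilon n$ poor pairs outside $X$.

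The pairs meeting $X$, summed over their possible values, contribute a factor of at most $\exp\{[F_2+o_\epsilon(1)]|X|n\}$. The weights of the other pairs sum to their Bernoulli log probability, up to $O(\epsilon)tn+o(1)$. The degree term is $O(|X|)+o(1)$.

Under the Bernoulli model outside $X$, the probability that $t$ specified disjoint pairs are all poor is at most $e^{-c_1tn}$, with $c_1>0$ independent of small $\epsilon$. To see this, keep $\lceil t/2\rceil$ of the pairs. Their total number of shared partners among the other nodes, of which there are at least $n/3$, is binomial with success probability $p^2$.

There are at most $n^{|X|+2t}$ choices of $X$ and the pairs. For small $\epsilon$, the graphs in the event with $|X|+t\ge1$ therefore have total mass at most $e^{-cn}$. Graphs without poor pairs satisfy $e^{q(\boldsymbol y)}=[1+O(e^{-cn})]\mathbb B_p(\boldsymbol y)$ by (2), and they have $\mathbb B_p$-probability $1-O(e^{-cn})$. This proves (a). □

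The proof of Theorem 3 needs a lemma. The Cartesian product $H_A\,\square\,H_B$ of graphs on $A$ and $B$ has vertex set $A\times B$. Two of its vertices are joined if they agree in one coordinate and are adjacent in the other.

**Lemma 1.** Let $H_A$ and $H_B$ be graphs on disjoint sets with $n/3\le|A|,|B|\le n$, and let $m=\operatorname{def}_s(H_A\,\square\,H_B)$. There is a set $D\subset A\cup B$ with $|D|\le C_sm/n$ whose deletion turns one of the two graphs into a disjoint union of $s$-cliques and leaves the other without edges. Here $C_s$ depends only on $s$.

**Proof.** Delete $m$ vertices of the product so that disjoint $s$-cliques remain. Some fiber $A\times\{j\}$ contains at most $m/|B|$ deleted vertices; let $A^\circ$ be the set of their first coordinates. Define $B^\circ$ in the same way. If $s=1$, take $D=A^\circ\cup B^\circ$.

Let $s\ge2$. Every clique of a Cartesian product lies in a single fiber. So the components of $H_A-A^\circ$ are $s$-cliques and single vertices, covering sets $A_s$ and $A_1$, respectively. Define $B_s$ and $B_1$ likewise.

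Every copy of $K_s\,\square\,K_s$ contains a deleted vertex, so $|A_s||B_s|\le s^2m$. Every remaining vertex in $A_1\times B_1$ has a remaining neighbor in $(A^\circ\times B)\cup(A\times B^\circ)$, a set of size at most $2m$. So $|A_1||B_1|\le m+2(s-1)m\le s^2m$.

If $m\ge n^2/(64s^2)$, take $D=A\cup B$. Otherwise one of $A_s,A_1$ and one of $B_s,B_1$ have at least $n/8$ elements, and their indices must differ. By symmetry, let these sets be $A_s$ and $B_1$. Then $|A_1|,|B_s|\le8s^2m/n$, and we take $D=A^\circ\cup B^\circ\cup A_1\cup B_s$. □

**Proof of Theorem 3.** Normalize $w$ so that $F_3=0$. Then $F_1,F_2<0$ and $\beta=-b>0$. Let $Z_*=\sum_\Sigma\omega(\Sigma)$. Fix a small $\epsilon<d/10$ and consider graphs in the event of Theorem 2(c). Call a pair *poor* if $S_{ij}<d\epsilon n$. The positive constants $c_0,\dots,c_3$ and $C$ below do not depend on $\epsilon$.

*Step 1: sorting the nodes.* Call a node $A_0$-rich if it has at least $\epsilon n$ neighbors in $A_0$, and define $B_0$-rich similarly. Let $A$ be the set of nodes that are only $B_0$-rich, let $B$ be the set of nodes that are only $A_0$-rich, and let $X$ be the rest.

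At most $2\epsilon n$ nodes of $A_0$ are $A_0$-rich, and fewer than $\epsilon n$ fail to be $B_0$-rich. The same holds with the sides exchanged. So $X$, $A\triangle A_0$, and $B\triangle B_0$ each have at most $6\epsilon n$ nodes. Applying Theorem 2(c) to the neighborhood in $B_0$ of a $B_0$-rich node shows that it forms poor pairs with fewer than $\epsilon n$ nodes of $A_0$, and symmetrically. It follows that:

(i) each node of $A$ or $B$ lies in at most $7\epsilon n$ edges and at most $7\epsilon n$ poor pairs within its own side;

(ii) each node of $X$ has degree less than $2\epsilon n$, or lies in fewer than $2\epsilon n$ poor pairs.

Let $H=H_A\cup H_B$ consist of the edges within $A$ and within $B$. Choose $D$ by Lemma 1, as a function of $(A,B,H)$, and name the sides so that the cliques lie in $A$. Let $t$ be the largest number of disjoint poor pairs that lie within $A\setminus D$ or within $B\setminus D$. Put $\tau=|X|+|D|+t$. We show that graphs with $\tau\ge1$ have negligible mass.

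*Step 2: the pairs between the sides.* Fix $A$, $B$, $H$, and all edges meeting $X$. Let $W_t$ be the sum of $\exp[\sum_{i\in A,j\in B}w(y_{ij},S_{ij})]$ over the configurations between $A$ and $B$ that give the value $t$.

The sum over all configurations is $Z(\Gamma)$, where $\Gamma$ is $H_A\,\square\,H_B$ marked by the numbers of shared partners in $X$. Marks cannot decrease $\operatorname{def}_s$. So (6) and Lemma 1 give

$$W_t\le\exp[\beta|A||B|-c_1|D|n].\tag{11}$$

Suppose that $|D|\le n/10$. Fix the values of the at most $|D|n$ pairs between the sides that meet $D$, and bound their weights by $\|w\|$. The other pairs form disjoint marked $s$-cliques, each with normalizing constant at most $e^{\beta s}$. Under the associated distribution, each of these pairs is an edge with conditional probability at least $c_0$, given all the others.

Of $t$ specified disjoint pairs within the sides, some $t'\ge t/2$ lie on the same side. Their total number of shared partners on the other side stochastically dominates a binomial variable with $t'\lfloor n/5\rfloor$ trials and success probability $c_0^2$. For small $\epsilon$, a binomial tail bound and a union over at most $n^{2t}$ choices give

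$$W_t\le\exp[\beta|A||B|+C|D|n-c_2tn].\tag{12}$$

A geometric mean of (11) and (12), with small weight on (12), yields

$$W_t\le\exp[\beta|A||B|-c_3(|D|+t)n].\tag{13}$$

If $|D|>n/10$, then $t\le10|D|$ and (13) follows from (11) alone.

*Step 3: the pairs meeting $X$.* We bound the weights of these pairs using (ii), in a way that does not involve the edges between $A$ and $B$, and then sum over their values. A node of small degree contributes a factor of at most $\exp\{[F_2+o_\epsilon(1)]n\}$. A node in few poor pairs contributes at most $\exp\{[F_1+o_\epsilon(1)]n\}$. The pairs within $X$ are absorbed in the error terms, since $|X|\le6\epsilon n$. The degree term is $O(|X|)+o(1)$, because all other nodes have degree at least $\epsilon n$.

*Step 4: the pairs within the sides.* Associate a skeleton $\Sigma$ with $(A,B,X,H)$ as follows. Keep the cliques in $A\setminus D$. Group the nodes of $A\cap D$ into new $s$-cliques by a fixed rule. Move the fewer than $s$ nodes left over, and all of $X$, to $B$. Discard all other edges within the sides.

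For $\tau\ge1$, we claim that

$$\beta|A||B|+\sum_{\text{within }A\text{ or }B}w(y_{ij},S_{ij})\le\log\omega(\Sigma)+O(\epsilon)\tau n.\tag{14}$$

By (i), at most $7\epsilon n(|D|+2t)$ pairs within the sides are poor. The weights of the other pairs may be replaced by their limits, with total error $o(1)$. Also by (i), passing to $\Sigma$ changes $e(H)$ by $O(\epsilon n)|D|$. Since $b=-\beta$, the first two terms in the exponent of (7) add up to

$$-\tfrac\beta2(|A|-|B|)^2+\tfrac\beta2(|A|+|B|).$$

This changes by $O(\epsilon n)(|X|+s)$, because $|A|-|B|$ and $|X|$ are $O(\epsilon n)$. The claim follows.

Given $\Sigma$, one recovers $(A,B,X,H)$ by specifying $X$, $D$, the sides of the nodes of $D$, and their neighbors in $H$. For given $|X|$ and $|D|$, property (i) leaves at most $\exp[o_\epsilon(1)\tau n]$ possibilities.

*Step 5: conclusion.* By Steps 2–4, the graphs with given values of $|X|$, $|D|$, and $t$, where $\tau\ge1$, have mass at most

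$$Z_*\exp\big\{[\max(F_1,F_2)|X|-c_3(|D|+t)+o_\epsilon(1)\tau]\,n\big\}.$$

For small $\epsilon$, the sum of these bounds is at most $e^{-cn}Z_*$.

Call a graph *ideal* if its edges within the sides are those of a skeleton with $|A|,|B|\ge n/3$, and no pair within a side is poor. Graphs with $\tau=0$ are ideal. An ideal graph determines its skeleton: the pairs between the sides have at most $s-1$ shared partners, so they are exactly the poor pairs. By (2), an ideal graph satisfies

$$e^{q(\boldsymbol y)}=[1+O(e^{-cn})]\,Z_*\,Q_s(\Sigma,\boldsymbol y).$$

There are $e^{O(n\log n)}$ skeletons, and (7) penalizes imbalance quadratically. So under $Q_s$ both sides have at least $n/3$ nodes with probability $1-O(e^{-cN})$. Binomial tail bounds then show that the graph is ideal, with the skeleton that was drawn, with probability $1-O(e^{-cn})$. Hence $e^{\psi_N}=[1+O(e^{-cn})]Z_*$, and

$$P(\boldsymbol y)=[1+O(e^{-cn})]\,Q_s(\Sigma,\boldsymbol y)\quad\text{for all ideal }\boldsymbol y.\tag{15}$$

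This proves the theorem.

We also record that (15) is uniform over weights $(w',u')$ that satisfy (2) and (6) with common constants and have $\|w'-w\|$ small enough. Indeed, the constants in Steps 1–5 are locally uniform. For the resulting fixed $\epsilon$, the bound of Theorem 2(c) persists, because changing the weights multiplies probabilities by at most $\exp[2N\|w'-w\|+O(n)]$. □

**Proof of Theorem 4.** Normalize $w$ so that $b=0$. Write $\epsilon=\epsilon_s$ and

$$\lambda=e/s,\qquad\rho=Z(K_s)^{1/s},\qquad\zeta=(e^\epsilon+\epsilon)e^\epsilon/\rho.$$

As $\epsilon\to0$, uniformly under (8), we have $Z(K_s)\to s\lambda=e$ and $\zeta\to e^{-1/s}<1$. We prove

$$Z(\Gamma)\le G(\Gamma):=\rho^{|V|}\exp[-\epsilon\operatorname{def}_s(\Gamma)]$$

by induction on $|V|$. The empty graph satisfies the bound.

Suppose that we fix $\sigma$ on a non-empty set $X$ and bound the factors $e^w$ of its vertices by constants. The remaining sum is at most $Z(\Gamma')$, where $\Gamma'$ is $\Gamma-X$ with possibly larger marks. Since $\operatorname{def}_s(\Gamma)\le|X|+\operatorname{def}_s(\Gamma')$, the induction hypothesis gives

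$$Z(\Gamma')\le(e^\epsilon/\rho)^{|X|}G(\Gamma).$$

Call a vertex $v$ *solitary* if $\sigma_v=1$, $k_v=0$, and $\sigma$ vanishes on its neighbors. A solitary vertex has factor at most $\lambda+\epsilon$. Any other vertex has factor at most $e^\epsilon$ if $\sigma_v=0$, and at most $\epsilon$ if $\sigma_v=1$. Relative to $G(\Gamma)$, a vertex of $X$ known to be non-solitary therefore costs at most $\zeta$, after summation over its value. A solitary vertex of $X$ costs at most $(\lambda+\epsilon)\zeta$.

*Case 1: some component is an unmarked $s$-clique.* It contributes the factor $\rho^s$ and needs no deletion, so the bound follows from the induction hypothesis.

*Case 2: some vertex has a positive mark.* This vertex is never solitary, so $Z(\Gamma)\le\zeta G(\Gamma)$.

*Case 3: neither of the above.* Let $v$ have minimum degree, and let $v_1,\dots,v_t$ consist of $v$ and its neighbors.

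Suppose that none of them is solitary. Then either one of them has value 1, or all have value 0 and $v$ has factor $e^{w(0,0)}$. In each of these $t+1$ cases a specified vertex has factor at most $\epsilon$. These configurations contribute at most $(t+1)\epsilon\zeta^tG(\Gamma)$.

Otherwise let $v_i$ be the first solitary vertex in the list. Let $X_i$ consist of $v_1,\dots,v_i$ and the neighbors of $v_i$. All vertices of $X_i$ other than $v_i$ are non-solitary. Therefore

$$\frac{Z(\Gamma)}{G(\Gamma)}\le(t+1)\epsilon\zeta^t+(\lambda+\epsilon)\sum_{i=1}^t\zeta^{|X_i|}.\tag{16}$$

By the choice of $v$, we have $|X_i|\ge t$ for all $i$. If equality holds for all $i$, then $v_1,\dots,v_t$ form a component that is a clique. For $t=s$ this has been excluded. So the sum in (16) is at most $t\zeta^t$ if $t\ne s$, and at most $(s-1+\zeta)\zeta^s$ if $t=s$.

As $\epsilon\to0$, the resulting bounds on (16) converge, uniformly in $t$, to

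$$\frac ts\,e^{1-t/s}\quad(t\ne s),\qquad\frac{s-1+e^{-1/s}}s\quad(t=s).$$

The supremum of these limits is less than 1. For small $\epsilon$ the induction therefore closes, and the weights are $s$-rigid.

Finally, $F_3=\frac12\log\rho\to1/(2s)$, while $F_1,F_2\le\epsilon$. For small $\epsilon$ the model is thus in the bipartite phase. □

**Proof of Corollaries 1 and 2.** Couple the Gibbs sampler with the stationary Gibbs sampler of $\mathbb B_p$. At each step, the latter has all $S_{ij}\ge p^2n/2$, except with probability exponentially small in $n$. Changing one edge affects at most $2n$ shared partner counts and two degrees. By (2), the update probabilities of the two samplers at such a graph differ by $O(nr_0^{p^2n/2})$. A union bound shows that, for small $c$, the chains agree for $e^{cn}$ steps with probability at least $1-e^{-cn}$. In the sparse and bipartite phases, $\|P-\mathbb B_p\|_{TV}\to1$ by Theorem 2. This proves Corollary 1.

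The bound in Corollary 2 follows from Theorem 2(a). In any open set, each of the seven coordinates can be varied while $\theta_1+\theta_2e^{\theta_3}$ stays fixed. No estimator of that coordinate can be consistent at two such points. □

**Proof of Theorem 5.**

*Identifiability.* Use the coordinates $\theta_1$, $a=\theta_2e^{\theta_3}$, $r=1-e^{-\theta_3}$, $b=\theta_4e^{\theta_5}$, and $\tilde r=1-e^{-\theta_5}$. At the true parameter, $a,b\ne0$ by Result 4, and $r\ne\tilde r$. Since $\phi(0)=0$, the distribution $\pi_{\boldsymbol\vartheta}$ determines $\phi$. Substitution shows that $\phi(j)=\Lambda(x^j)$, where $\Lambda$ acts on polynomials $f$ of degree at most $s$ by

$$\Lambda(f)=bsf(1)+(\theta_1+a)f'(1)-af'(r)-bsf(\tilde r)-b(1-\tilde r)f'(\tilde r).$$

Two parameter vectors involve at most five distinct evaluation points. Because $s\ge9$, the values and first derivatives at these points are linearly independent functionals, by Hermite interpolation. If a second parameter vector has the same $\Lambda$ as the true one, the coefficients of the values identify $b$ and $\tilde r$. The coefficients of the derivatives then identify $a$, $r$, and $\theta_1$.

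Similarly, suppose that a directional derivative of $\phi$ is constant in $j$. It is then zero, because $\phi(0)=0$. The eight functionals given by $f,f'$ at 1 and $f,f',f''$ at $r$ and $\tilde r$ are independent. The coefficients of $f''(r)$, $f''(\tilde r)$, $f(1)$, $f'(r)$, and $f'(1)$ show in turn that the direction has no component along $r$, $\tilde r$, $b$, $a$, and $\theta_1$. Thus $I(\boldsymbol\vartheta)$ is positive definite.

*The skeleton.* By Theorems 3 and 4, we may assume that the graph is drawn from $Q_s$ and is ideal. Put $\Delta=|A|-|B|$. Up to a term that does not depend on $\Sigma$,

$$\log\omega(\Sigma)=-\tfrac14(\beta-b)\Delta^2+\tfrac14(s-1)[w(1,\infty)-b]\Delta.\tag{17}$$

The number of skeletons with $|A|=sk$ is $n!/[(n-sk)!\,k!\,(s!)^k]$. It changes by a factor between $n^{-C}$ and $n^C$ when $k$ changes by one. So each value of $\Delta$ has probability at most $\exp[C(|\Delta|+1)\log n-c\Delta^2]$. It follows that $E\Delta^2=O(\log^2n)$, uniformly near $\boldsymbol\vartheta$.

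Given the skeleton, there are $M=|A||B|/s=[1+o_P(1)]N/(2s)$ blocks. Their edge counts $J_1,\dots,J_M$ are independent with distribution $\pi_{\boldsymbol\vartheta}$.

*Consistency.* Let $L_N$ be the log likelihood, and let primes denote quantities evaluated at $\boldsymbol\theta'$. Uniformly on $\mathcal K$,

$$q'(\boldsymbol Y)=\tfrac12b'N+\sum_{i=1}^M\phi'(J_i)+o_P(N),\qquad\psi_N'\ge\tfrac12N\big[b'+s^{-1}\log Z'(K_s)\big]-o(N).$$

The second bound follows from Theorem 1. It is uniform because the functions $\psi_N/N$ are equicontinuous on $\mathcal K$, and it is an equality at $\boldsymbol\theta$. Hence, uniformly on $\mathcal K$,

$$\frac{L_N(\boldsymbol\theta')-L_N(\boldsymbol\theta)}N\le-\frac1{2s}\operatorname{KL}(\pi_{\boldsymbol\vartheta}\,\|\,\pi_{\boldsymbol\vartheta'})+o_P(1).$$

Identifiability and compactness give $\hat{\boldsymbol\vartheta}\to\boldsymbol\vartheta$ in probability.

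*Normality.* Let $L^\circ(\boldsymbol\vartheta')=\sum_i\log\pi_{\boldsymbol\vartheta'}(J_i)$. By the uniform version of (15), for $\boldsymbol\theta'\in\mathcal K$ with $\boldsymbol\vartheta'$ in a small ball around $\boldsymbol\vartheta$,

$$L_N(\boldsymbol\theta')=L^\circ(\boldsymbol\vartheta')+\log Q_s'(\Sigma)-\sum_i\log\tbinom s{J_i}+o(1).$$

By (17), the gradient of $\log Q_s'(\Sigma)$ is $O(1+\Delta^2+E'\Delta^2)=O_P(\log^2n)$, uniformly on the ball.

Let $\tilde{\boldsymbol\vartheta}$ maximize $L^\circ$ on the ball. This is the maximum likelihood estimator in a smooth, identifiable multinomial model with information $2sI(\boldsymbol\vartheta)$ per observation. Therefore $\sqrt N(\tilde{\boldsymbol\vartheta}-\boldsymbol\vartheta)\to\mathcal N(0,I(\boldsymbol\vartheta)^{-1})$.

If the ball is small, then with probability tending to one all eigenvalues of the Hessian of $L^\circ$ are at most $-cN$ on it. Comparing $L_N(\hat{\boldsymbol\theta})$ with $L_N(\tilde{\boldsymbol\vartheta},\theta_6,\theta_7)$ gives

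$$\tfrac12cN\,|\hat{\boldsymbol\vartheta}-\tilde{\boldsymbol\vartheta}|^2\le O_P(\log^2n)\,|\hat{\boldsymbol\vartheta}-\tilde{\boldsymbol\vartheta}|+o_P(1).$$

Thus $\sqrt N(\hat{\boldsymbol\vartheta}-\tilde{\boldsymbol\vartheta})\to0$ in probability, which completes the proof. □

**Proof of Results 1–4.** For $t>-\log2$,

$$\gamma_t(0)=0,\qquad\gamma_t(\infty)=e^t,\qquad\inf_{k\ge1}\gamma_t(k)>0,\qquad\sup_k\gamma_t(k)=\max(1,e^t).$$

Hence $b=\theta_4e^{\theta_5}$, $F_1=b+\ell(\theta_1+\theta_2e^{\theta_3})$, and $F_2=\theta_4^+\max(1,e^{\theta_5})$.

*Result 2.* The assumptions give $w(1,k)\le w(0,k)+\theta_1+\theta_2e^{\theta_3}$ for all $k$. By (5), $\beta\le F_2+F_1-b$, so

$$F_3\le(F_1+F_2)/2.\tag{18}$$

It remains to compare $F_1$ and $F_2$. We have $F_2=\theta_4^+$ unless $\theta_4,\theta_5>0$, in which case $\theta_4^+<F_2=b<F_1$.

*Result 1.* The number $F_2$ does not depend on $\theta_1$, and $F_1$ is strictly increasing in $\theta_1$. The number $\beta$ is convex in $\theta_1$. By (5), it exceeds $F_2$ and tends to $F_2$ as $\theta_1\to-\infty$, so it is strictly increasing as well. Ties involving $F_2$ therefore have measure zero.

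Where $F_1>F_2$, vary $(\theta_1,\theta_2)$ along a line on which $\theta_1+\theta_2e^{\theta_3}$ is constant. Along this line, $F_1$ and $F_2$ are constant and $F_3$ is convex. By (18), $F_3<F_1$ at $\theta_2=0$. So $F_3=F_1$ at no more than two points of the line, and Fubini's theorem completes the argument.

*Result 3.* Here $b=F_2=0<F_1$. Graphs with one vertex approach the upper bound in (5), so $\beta=\ell(\theta_1+\theta_2^+\max(1,e^{\theta_3}))$. This equals $\ell(\theta_1+\theta_2^+)$ unless $\theta_2,\theta_3>0$. In that case $F_3=F_1/2$ and the displayed inequality holds. The phases are therefore as stated.

Let $\theta_2<0$. Then $Z(\Gamma)/Z(K_1)^{|V|}$ is the expectation of

$$\exp\Big[\theta_2\sum_v\sigma_v\,\gamma_{\theta_3}\Big(k_v+\sum_{v'\sim v}\sigma_{v'}\Big)\Big]$$

under independent $\sigma_v$ with log odds $\theta_1$. Suppose that $m_1$ vertices have positive marks, and take a maximal matching, with $m_2$ edges, among the others. Each marked vertex with value 1 lowers the exponent by at least a fixed amount, and so does each matching edge with both values 1. These events are independent, so the expectation is at most $e^{-c(m_1+m_2)}$. Since $\operatorname{def}_1(\Gamma)\le m_1+2m_2$, the weights are 1-rigid, and Theorem 3 applies.

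*Result 4.* The map $\boldsymbol\theta\mapsto w$ is continuous in the supremum norm on $\Theta$, so $\Theta_s$ is open. Take $\theta_5=0$, $\theta_4>-\log\epsilon_s$, and $\theta_1=\theta_4+1-\log s$. The first, second, and fourth conditions in (8) then hold. The third holds once $\theta_2$ is sufficiently negative.

At any point of $\Theta_s$, the second condition gives $b>0$, so $\theta_4>0$. The first and third conditions give

$$e^{\theta_1}>e^{\theta_1-b}>1/s>\epsilon_s\ge e^{\theta_1+\theta_2e^{\theta_3}},$$

so $\theta_2<0$. □
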